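# Fine-Grained Complexity of System W and Skeptical c-Inference on Verification/Falsification Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** System W was proposed by Komo and Beierle as a common extension of system Z and skeptical c-inference that is as tractable as the former and easier than the latter. We make this comparison precise when the input is the verification/falsification table of $n$ conditionals over $N=2^m$ worlds. System Z then takes time linear in $N$. For $n=O(\log N)$, system W can be decided in truly subquadratic time if and only if the Hitting Set Conjecture fails. Skeptical c-inference is coNP-complete on tables. We decide it in time $\min\{n^n,N!,2^{n+N}\}$, up to a polynomial factor, and show that under the Exponential Time Hypothesis each of the three bounds is optimal up to a constant factor in the exponent. In particular, under that hypothesis, the optimal dependence of c-inference on the number $m$ of atoms is $2^{\Theta(m2^m)}$.

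## 1 Introduction

Nonmonotonic reasoning offers several ways of completing a set of conditionals "if $A$ then usually $B$" to an inference relation. Many of them use Spohn's ranking functions [17]. System Z [16] selects one ranking model of the knowledge base. Skeptical c-inference [2] quantifies over all c-representations [9], which rank a world by adding up the impacts of the conditionals it falsifies.

Komo and Beierle [11] introduced system W and proved that it extends both relations. They argue that it is as tractable as system Z, since it can be read off the ordered partition and the verification/falsification behavior of the knowledge base. As evidence that c-inference is harder, they cite their result that impacts as large as $2^{n-1}$ can be needed [12]. Such impacts have only $n$ bits, however, so this result does not bound the running time from below.

Eiter and Lukasiewicz [5] classified the complexity of system Z and related formalisms for input given by formulas, where satisfiability testing is already a source of hardness. Later work has produced solver-based algorithms for system W [3] and c-inference [4], and decomposition methods for c-representations [18]. We ask what difficulty remains once the verification/falsification behavior is known. To our knowledge, no matching time bounds were known for this problem.

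For tables with $n$ conditionals and $N$ worlds, our contributions are as follows.

- Under the Hitting Set Conjecture, no inference relation between c-inference and system W can be decided in time $N^{2-\varepsilon}n^{O(1)}$. For system W with $n=O(\log N)$, the quadratic lower bound is equivalent to the conjecture.
- We decide c-inference in time $\min\{n^n,N!,2^{n+N}\}\cdot(nN)^{O(1)}$.
- We prove that c-inference is coNP-complete on tables, whereas system W is polynomial.
- Under the Exponential Time Hypothesis, we exclude the running times $2^{o(n\log n)}$, $2^{o(N\log N)}$, and $2^{o(n+N)}$ for c-inference, each up to polynomial factors. This holds even for knowledge bases with two layers and queries that system Z, and hence system W, already entails.

The closest earlier technique is the use of detecting matrices by Knop, Pilipczuk, and Wrochna [10] in lower bounds for integer programming. Their source of hardness, integrality, is absent here, because rational impacts can be scaled to integers. We instead make the minima in the acceptance conditions select permutations. Grouping logarithmically many decisions into one choice is a standard device, cf. [15]. Our upper bound uses the unique decomposition of the vertices of a Minkowski sum [7], with a lattice point count in the spirit of [6].

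Section 2 fixes the notation, and Section 3 treats system W. Section 4 gives the algorithm for c-inference and Section 5 the matching lower bounds. Section 6 concludes.

## 2 Conditional Logic, Inference Relations, and Tables

Let $\Omega$ be the set of the $N=2^m$ worlds over $m$ atoms, and let $\Omega_A$ be the set of models of a formula $A$. A conditional $(B|A)$ is *verified* by the worlds in $\Omega_{AB}$ and *falsified* by those in $\Omega_{A\overline B}$. For a knowledge base $\mathcal R=\{r_1,\dots,r_n\}$, let $V_i$ and $F_i$ be the sets of worlds verifying and falsifying $r_i$. Let $\xi(\omega)$ be the set of conditionals falsified by $\omega$, also regarded as a vector in $\{0,1\}^n$. We write $[q]=\{1,\dots,q\}$, and logarithms are binary.

A conditional is *tolerated* by a set of conditionals if some world verifies it and falsifies no member of the set. The *ordered partition* $(\mathcal R_0,\dots,\mathcal R_k)$ is obtained by repeatedly removing, as the next *layer*, all conditionals tolerated by the remaining set. We only consider *consistent* knowledge bases, for which this process exhausts $\mathcal R$. Put $Z(r)=j$ for $r\in\mathcal R_j$, and put $\xi^j(\omega)=\xi(\omega)\cap\mathcal R_j$.

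A strict order $<$ on worlds *entails $B$ from $A$* if

$$\forall\omega'\in\Omega_{A\overline B}\ \ \exists\omega\in\Omega_{AB}:\ \omega<\omega'.$$

A ranking function $\kappa$ is used through the order $\kappa(\omega)<\kappa(\omega')$.

**Definition 1 (system Z, system W, c-inference [16, 11, 9, 2]).**

1. $A\mathrel{|\!\sim}^Z_{\mathcal R}B$ is entailment by $\kappa^Z$, where $\kappa^Z(\omega)=\max(\{0\}\cup\{1+Z(r):r\in\xi(\omega)\})$.
2. $A\mathrel{|\!\sim}^{\sf w}_{\mathcal R}B$ is entailment by $<^{\sf w}_{\mathcal R}$. Here $\omega<^{\sf w}_{\mathcal R}\omega'$ iff, for some $j$, we have $\xi^j(\omega)\subsetneq\xi^j(\omega')$ and $\xi^i(\omega)=\xi^i(\omega')$ for all $i>j$.
3. For impacts $\eta\in\mathbb N_0^n$, let $\kappa_\eta(\omega)=\eta\cdot\xi(\omega)$. This is a *c-representation* if it *accepts* every $r_i$, that is, $\min_{V_i}\kappa_\eta<\min_{F_i}\kappa_\eta$, with $\min\emptyset=\infty$. We write $A\mathrel{|\!\sim}^c_{\mathcal R}B$ if every c-representation entails $B$ from $A$.

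Both $\mathrel{|\!\sim}^Z_{\mathcal R}$ and $\mathrel{|\!\sim}^c_{\mathcal R}$ are contained in $\mathrel{|\!\sim}^{\sf w}_{\mathcal R}$ [11].

**Definition 2 (table).** The *table* of $\mathcal R$ and a query $(B|A)$ has a column for each world and a row for each conditional, including the query. An entry states whether the world verifies the conditional, falsifies it, or does neither.

A table can be computed from formulas of total length $L$ in time $N\cdot(L+m)^{O(1)}$. Conversely, any two disjoint sets $V,F$ of worlds form the row of $(V\,|\,V\vee F)$, where a set is written as the disjunction of its worlds. These formulas have size polynomial in the table.

We may therefore specify instances by their tables. Unspecified entries are "neither". We pad the number of worlds to the next power of two with copies of a designated world $o$. Repeated rows are harmless, since merging them changes none of the three relations.

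We use two standard hypotheses.

- **Exponential Time Hypothesis (ETH).** We need only its consequence that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [8].
- **Hitting Set Conjecture [1].** Given two lists $\mathcal P,\mathcal Q$ of $t$ subsets of a universe of size $C\log t$, the problem is whether some $P\in\mathcal P$ intersects every $Q\in\mathcal Q$. The conjecture says that there is no $\varepsilon>0$ such that this can be decided in time $O(t^{2-\varepsilon})$ for every constant $C$.

## 3 System W and Hitting Sets

The ordered partition can be computed from the table in at most $n$ rounds of cost $O(nN)$. Hence system Z takes time $O(n^2N)$, and comparing all pairs of worlds decides system W in time $O(n^2N+nN^2)$.

Call an inference method *subquadratic* if there is an $\varepsilon>0$ such that, for every constant $C$, it can be decided in time $O(N^{2-\varepsilon})$ on tables with $n\le C\log N$.

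**Proposition 1 (system W and hitting sets).**

1. *Suppose that ${\mathrel{|\!\sim}^c_{\mathcal R}}\subseteq{\mathrel{|\!\sim}_{\mathcal R}}\subseteq{\mathrel{|\!\sim}^{\sf w}_{\mathcal R}}$ for every consistent $\mathcal R$. If $\mathrel{|\!\sim}$ is subquadratic, then the Hitting Set Conjecture fails.*
2. *If the Hitting Set Conjecture fails, then system W is subquadratic.*

*Proof.* In both parts we may assume $\varepsilon<1$.

(1) Let $\mathcal P,\mathcal Q$ be lists of $t$ subsets of $[d]$. We use conditionals $r_0,\dots,r_d$ and the following worlds:

- $o$ verifies every conditional;
- $o'$ falsifies only $r_0$;
- for $P\in\mathcal P$, the world $\alpha_P$ falsifies $r_0$ and the $r_i$ with $i\in[d]\setminus P$;
- for $Q\in\mathcal Q$, the world $\beta_Q$ falsifies the $r_i$ with $i\in Q$.

The query is verified by the $\beta_Q$ and falsified by the $\alpha_P$. Because of $o$, the knowledge base is consistent and has one layer. Every c-representation satisfies $\eta_0=\kappa_\eta(o')>0$.

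If each $P$ is disjoint from some $Q$, then for this $Q$ we have $\kappa_\eta(\beta_Q)\le\kappa_\eta(\alpha_P)-\eta_0$. So the query is a c-inference. If some $P$ intersects every $Q$, then no $\xi(\beta_Q)$ is contained in $\xi(\alpha_P)$, and the query is not a system W inference. Thus $\mathrel{|\!\sim}$ decides the instance, with $N=\Theta(t)$ and $n=d+1$.

(2) For $r\in\mathcal R\setminus\xi(\omega)$, put $Q_{\omega,r}=\{r\}\cup\bigcup_{j\ge Z(r)}\xi^j(\omega)$. We claim that

$$\omega<^{\sf w}_{\mathcal R}\omega'\iff Q_{\omega,r}\subseteq\xi(\omega')\text{ for some }r\in\mathcal R\setminus\xi(\omega).$$

From left to right, take $r\in\xi^j(\omega')\setminus\xi^j(\omega)$ in the deciding layer $j$. From right to left, the two worlds differ in layer $Z(r)$. The highest layer $j$ in which they differ thus satisfies $j\ge Z(r)$, which gives $\xi^j(\omega)\subsetneq\xi^j(\omega')$.

Consequently, the query fails iff some set $\mathcal R\setminus\xi(\omega')$ with $\omega'\in\Omega_{A\overline B}$ intersects all $Q_{\omega,r}$ with $\omega\in\Omega_{AB}$. If one of these lists is empty, the answer is immediate. Otherwise, pad both to length $nN$ by repetitions. For $n\le C\log N$, the assumed algorithm takes time $O((nN)^{2-\varepsilon})=O(N^{2-\varepsilon/2})$. ∎

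The upper inclusion in (1) cannot be omitted. Lexicographic inference [13] compares the vectors $(|\xi^k(\omega)|,\dots,|\xi^0(\omega)|)$, so it extends system W and takes time $O(n^2N)$.

## 4 Witness Patterns of c-Representations

The acceptance conditions become linear once a most plausible verifying world is chosen for each conditional. There can be up to $N^n$ such choices. We show that few of them are realized by an impact vector.

**Definition 3 (witness pattern).** Fix an enumeration of $\Omega$. The *witness pattern* of $\eta\in\mathbb R_{\ge0}^n$ is the tuple $(\omega_1,\dots,\omega_n)$ in which $\omega_i$ is the first world of $V_i$ that minimizes $\kappa_\eta$ on $V_i$.

**Example 1 (birds).** Consider $r_1=(f|b)$, $r_2=(\overline f|p)$, $r_3=(\overline f|bp)$, and $r_4=(b|p)$, as in [11]. Acceptance of $r_1$ and $r_3$ means $0<\eta_1<\eta_2+\eta_3$. Given this, acceptance of $r_4$ means $\eta_1<\eta_4$, and acceptance of $r_2$ follows. All c-representations thus have the pattern $(\overline pbf,\ pb\overline f,\ pb\overline f,\ pb\overline f)$.

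**Lemma 1.** *There are at most $\mu:=\min\{n^n,N!,2^{n+N}\}$ witness patterns.*

*Proof.* Let $(\omega_i)$ and $(\omega_i')$ be the patterns of $\eta$ and $\eta'$, and suppose that $\sum_i\xi(\omega_i)=\sum_i\xi(\omega_i')$. We have $\eta\cdot\xi(\omega_i)\le\eta\cdot\xi(\omega_i')$ for every $i$. The sums of the two sides agree, so each inequality is an equality. Hence $\omega_i'$ also minimizes $\kappa_\eta$ on $V_i$, and it does not precede $\omega_i$. By symmetry, $\omega_i=\omega_i'$.

A pattern is therefore determined by $\sum_i\xi(\omega_i)$. This vector lies in $\{0,\dots,n-1\}^n$, because $\omega_i$ does not falsify $r_i$. That gives the bound $n^n$. The vector is in turn determined by the multiset $\{\omega_1,\dots,\omega_n\}$, which gives the bound $\binom{n+N-1}{n}\le2^{n+N}$. Finally, the pattern is determined by the list of all worlds sorted by $\kappa_\eta$, with ties broken by the enumeration. This gives $N!$. ∎

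**Proposition 2 (deciding c-inference).** *On tables, c-inference is in coNP and can be decided in time $\mu\cdot(nN)^{O(1)}$.*

*Proof.* All systems below consist of homogeneous linear inequalities in $\eta\ge0$ with coefficients in $\{-1,0,1\}$. By scaling, strict inequalities can be replaced by gaps of at least 1, and real solvability is equivalent to integer solvability. Each system can thus be decided in polynomial time by linear programming.

The query fails iff, for some $\omega_i\in V_i$ $(i\in[n])$ and some $\omega'\in\Omega_{A\overline B}$, the following system is solvable:

$$\kappa_\eta(\omega_i)<\kappa_\eta(\omega)\quad(i\in[n],\ \omega\in F_i),\qquad \kappa_\eta(\omega')\le\kappa_\eta(\omega)\quad(\omega\in\Omega_{AB}).\tag{1}$$

This proves membership in coNP. It suffices to try the tuples $(\omega_i)$ that are witness patterns, since a solution of (1) also solves (1) for its own pattern.

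A tuple $(\omega_1,\dots,\omega_j)$ is a prefix of a pattern iff some $\eta\ge0$ satisfies $\kappa_\eta(\omega_i)\le\kappa_\eta(\omega)$ for all $i\le j$ and $\omega\in V_i$, strictly whenever $\omega$ precedes $\omega_i$. Using this test, enumerate the patterns by depth-first search. By Lemma 1 there are at most $\mu$ prefixes of each length, and each has at most $N$ candidate extensions. For each complete pattern, test (1) for every $\omega'$. ∎

## 5 Lower Bounds for Skeptical c-Inference

We first show that c-inference can simulate inequalities between minima of sums, up to a small error. We then encode satisfiability by such inequalities in two ways. The first needs few worlds, and the second needs few conditionals.

**Definition 4 (min-system).** A *min-system* has a finite set $X$ of variables, including a *unit* $u$. A *sum* is a set $S\subseteq X$, and its value under $x\in\mathbb R_{\ge0}^X$ is $x(S)=\sum_{y\in S}x_y$. A *constraint* has the form

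$$\min_{S\in\mathcal V}x(S)\le\min_{S\in\mathcal F}x(S),$$

where $\mathcal V,\mathcal F$ are nonempty families of sums. An *$\varepsilon$-solution* is an $x\ge0$ with $x_u=1$ that satisfies every constraint after $\varepsilon$ is added to its right side. A *solution* is a 0-solution.

An equation stands for two constraints. We often use the name of a variable for its value.

**Lemma 2 (simulation).** *Let a min-system have $v$ variables, $c$ constraints, and $s$ distinct sums, and let $\lambda\ge1$ be an integer. In time polynomial in $v+c+s+\lambda$, one can construct a table with $n=O(v+c+\lambda)$ and $N=O(s+\lambda)$ such that:*

1. *$\mathcal R$ is consistent, has two layers, and $A\mathrel{|\!\sim}^Z_{\mathcal R}B$ holds.*
2. *If the system has a rational solution, then $A\mathrel{|\!\sim}^c_{\mathcal R}B$ fails.*
3. *If $A\mathrel{|\!\sim}^c_{\mathcal R}B$ fails, then the system has a $2^{-\lambda}$-solution.*

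*Proof.* Enlarge the system by variables $e_{l,i}$ for $0\le l\le\lambda$ and $i\in[3]$, where $e_{\lambda,1}$ is identified with $u$. Add the constraints

$$e_{l,1}+e_{l,2}+e_{l,3}\le e_{l+1,i}\qquad(0\le l<\lambda,\ i\in[3]).\tag{2}$$

The worlds are $o,\alpha,\beta_1,\beta_2,\beta_3$, together with two worlds $v_S,f_S$ for each sum $S$ of the enlarged system. The rows are as follows.

| row | verified by | falsified by |
|---|---|---|
| $r_y$, for a variable $y$ | $o$ | all $v_S,f_S$ with $y\in S$; also $\beta_i$ if $y=e_{0,i}$ |
| $r_\circ$ | $o$ | all worlds other than $o$ |
| $r_*$ | $o$ | $\alpha,\beta_1,\beta_2,\beta_3$ |
| $r_\gamma$, for a constraint $\gamma=(\mathcal V,\mathcal F)$ | all $v_S$ with $S\in\mathcal V$ | $\alpha$ and all $f_S$ with $S\in\mathcal F$ |
| query | $\beta_1,\beta_2,\beta_3$ | $\alpha$ |

Write $x_y$ for the impact of $r_y$, and let $\delta=\sum_\gamma\eta_\gamma$. Then $\kappa_\eta(o)=0$, and

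$$\begin{aligned}
\kappa_\eta(v_S)&=\eta_\circ+x(S), &\kappa_\eta(f_S)&=\eta_\circ+x(S)+\textstyle\sum_{\gamma=(\mathcal V,\mathcal F):\,S\in\mathcal F}\eta_\gamma,\\
\kappa_\eta(\alpha)&=\eta_\circ+\eta_*+\delta,\qquad &\kappa_\eta(\beta_i)&=\eta_\circ+\eta_*+e_{0,i}.
\end{aligned}$$

*Claim 1.* The world $o$ puts all $r_y$, $r_\circ$, and $r_*$ into $\mathcal R_0$. Each $v_S$ falsifies $r_\circ$ but no $r_\gamma$, so the $r_\gamma$ form $\mathcal R_1$. Hence $\kappa^Z(\beta_i)=1<2=\kappa^Z(\alpha)$.

*Claim 2.* Extend the solution by $e_{l,i}=3^{l-\lambda}$. Scale it so that all values are integers and each $e_{0,i}$ exceeds the number of constraints of the enlarged system. Put $\eta_\circ=1$, $\eta_*=\sum_yx_y$, and $\eta_\gamma=1$ for all $\gamma$.

Every world other than $o$ has positive rank, so $\mathcal R_0$ is accepted. For $\gamma=(\mathcal V,\mathcal F)$, take $S\in\mathcal V$ of least value. For all $S'\in\mathcal F$ we have $\kappa_\eta(v_S)<2+x(S')\le\kappa_\eta(f_{S'})$. Also $\kappa_\eta(v_S)\le1+\eta_*<\kappa_\eta(\alpha)$. Thus $\kappa_\eta$ is a c-representation. Since $\delta<e_{0,i}$, it ranks $\alpha$ below every $\beta_i$.

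*Claim 3.* Let $\kappa_\eta$ be a c-representation with $\kappa_\eta(\alpha)\le\kappa_\eta(\beta_i)$ for all $i$. Then $e_{0,i}\ge\delta$. Acceptance of $r_\gamma$ gives

$$\min_{S\in\mathcal V}x(S)<\min_{S\in\mathcal F}x(S)+\delta.\tag{3}$$

Apply (3) to the constraints (2). If $e_{l,i}\ge2^l\delta$ for all $i$, then $e_{l+1,i}>3\cdot2^l\delta-\delta\ge2^{l+1}\delta$ for all $i$. By induction, $x_u>2^\lambda\delta\ge0$. By (3), the vector $x/x_u$ is a $2^{-\lambda}$-solution. ∎

### Encoding assignments by permutations

Let $\varphi$ be a 3-CNF formula with $\nu$ nonempty clauses, where $\nu$ is sufficiently large. For each atom of $\varphi$, list the clauses in which it occurs. Join every two consecutive clauses of this list by a *link*, which thus has a left and a right clause. There are at most $3\nu$ links, and each clause lies on at most six.

Suppose that the clauses are partitioned into *groups* of size at most $g$. An *option* of a group chooses, separately for each of its clauses, a satisfying assignment to the atoms of that clause. A group has at least one and at most $p:=7^g$ options. A *selection* chooses an option for every group. It gives each link $\ell$ two bits $\sigma_\ell$ and $\sigma_\ell'$, the values of the link's atom in its left and right clause. Call the selection *coherent* if $\sigma_\ell=\sigma'_\ell$ for all $\ell$. Then $\varphi$ is satisfiable iff a coherent selection exists.

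Put $q=2p$, and distribute the groups over as few *blocks* as possible, with at most $p$ groups per block. Within each block, give the groups distinct positions $j(G)\in\{p+1,\dots,q\}$. For each $G$, fix a list of options of length $j(G)$ that contains every option of $G$. For $a\in T\subseteq[q]$ with $|T|=j(G)$, let $\operatorname{opt}_G(T,a)$ be the $i$-th entry of this list, where $a$ is the $i$-th smallest element of $T$.

Now assign a permutation $(a_1,\dots,a_q)$ of $[q]$ to a block, and write $U_j=\{a_1,\dots,a_j\}$. The permutation selects $\operatorname{opt}_G(U_j,a_j)$ for the group $G$ at position $j$. **Every selection arises from one permutation per block.** Indeed, choose $a_q,a_{q-1},\dots$ in this order. When $a_j$ is chosen, $U_j$ is already determined, and any of its $j$ elements is available.

### An encoding with few sums

We use Lindström's detecting matrices [14], in the form of [10, Theorem 5] for binary vectors. For each $t\ge2$, one can construct in polynomial time $O(t/\log t)$ subsets of $[t]$ such that two vectors in $\{0,1\}^t$ with equal sums over each of these subsets are equal.

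**Lemma 3.** *Let $1\le g\le\log\nu$ and $q=2\cdot7^g$. In time $\nu^{O(1)}2^{O(q)}$, one can construct a min-system with $O(\nu/g+q)$ distinct sums and at most $\nu\,2^{O(q)}$ variables and constraints, with the following properties. If $\varphi$ is satisfiable, it has an integer solution. If it has an $\varepsilon$-solution with $\varepsilon\le1/(20\nu q^2)$, then $\varphi$ is satisfiable.*

*Proof.* Form $\lceil\nu/g\rceil$ groups. Each block has its own variables $y_{T,a}$ for $a\in T\subseteq[q]$. For $j,b\in[q]$, it has the sums

$$\begin{aligned}
L_j&=\{y_{T,a}:|T|=j\},\qquad & L_{\ge j}&=\{y_{T,a}:|T|\ge j\},\\
P_b&=\{y_{T,a}:b\in T\}, & E_b&=\{y_{T,a}:a=b\}.
\end{aligned}$$

Its constraints are

$$x(L_j)\le u,\qquad u\le x(E_b)\qquad(j,b\in[q]),\tag{4}$$

$$\min_{b\in U}x(P_b)\le x(L_{\ge|U|})\qquad(\emptyset\ne U\subseteq[q]).\tag{5}$$

The *indicator* of a permutation sets $y_{U_j,a_j}=1$ for all $j$, and sets the other variables of the block to 0. It satisfies (4). It also satisfies (5), because $x(P_{a_j})=q-j+1=x(L_{\ge j})$ and each $U$ contains some $a_j$ with $j\ge|U|$.

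Conversely, let $x$ be an $\varepsilon$-solution of (4) and (5). Choose the permutation so that $x(P_{a_1})\ge\dots\ge x(P_{a_q})$. We show:

$(*)$ For every $r\in[q]$ and $S\subseteq L_r$, the value $x(S)$ is within $3q^2\varepsilon$ of the value of $S$ under the indicator.

Taking $U=U_j$ in (5) gives $x(P_{a_j})\le x(L_{\ge j})+\varepsilon$. Summing over $j>r$ yields

$$\sum_{T,a}y_{T,a}\bigl(|T\setminus U_r|-\max\{|T|-r,0\}\bigr)\le q\varepsilon.$$

Every coefficient is nonnegative, and it is at least 1 if $|T|=r$ and $T\ne U_r$. Call $y_{T,a}$ *stray* if $T\ne U_{|T|}$. Summing over $r$ shows that the stray variables have total value at most $q^2\varepsilon$.

A variable in $E_{a_r}\cup\dots\cup E_{a_q}$ is stray, or lies in some $L_j$ with $j>r$, or is $y_{U_r,a_r}$. By (4),

$$y_{U_r,a_r}\ge(q-r+1)(1-\varepsilon)-(q-r)(1+\varepsilon)-q^2\varepsilon\ge1-2q^2\varepsilon.$$

Together with $x(L_r)\le1+\varepsilon$, this proves $(*)$.

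It remains to enforce coherence. Let the left clause of a link $\ell$ belong to the group $G$. In the block of $G$, let $Y_\ell\subseteq L_{j(G)}$ consist of the $y_{T,a}$ for which $\operatorname{opt}_G(T,a)$ sets $\sigma_\ell=1$. Define $Y_\ell'$ in the same way from the right clause. Under indicators, $x(Y_\ell)=\sigma_\ell$ and $x(Y'_\ell)=\sigma'_\ell$.

A link shares a group with fewer than $12g$ other links. We can therefore color the links greedily with $12g$ colors so that links sharing a group have different colors. Cut the color classes into pieces of size at most $t=\lceil\sqrt\nu\rceil$. This needs at most $3\nu/t+12g=O(\sqrt\nu)$ pieces. On each piece take Lindström's subsets, restricted to the piece if it has fewer than $t$ links.

We obtain $O(\nu/\log\nu)$ monochromatic sets $D$ of links. A selection is coherent iff $\sum_{\ell\in D}\sigma_\ell=\sum_{\ell\in D}\sigma'_\ell$ for all of them. For each $D$, add the equation

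$$x\Bigl(\bigcup_{\ell\in D}Y_\ell\Bigr)=x\Bigl(\bigcup_{\ell\in D}Y'_\ell\Bigr).\tag{6}$$

Each of the two unions is a disjoint union, since $D$ is monochromatic. Hence a coherent selection yields an integer solution.

For an $\varepsilon$-solution, consider the selection given by the permutations chosen above. By $(*)$ and (6),

$$\Bigl|\sum_{\ell\in D}\sigma_\ell-\sum_{\ell\in D}\sigma'_\ell\Bigr|\le\varepsilon+2\cdot3\nu\cdot3q^2\varepsilon<1.$$

The left side is an integer, so the selection is coherent.

There are $O(\nu/(gq)+1)$ blocks. Each has $4q$ sums besides $\{u\}$, and $2^{O(q)}$ variables and constraints. Adding the equations (6) gives the stated sizes. ∎

### An encoding with few variables and constraints

The next system may contain many sums. The permutations now appear as the order of the values of variables, and coherence is tested by adding long integers.

**Lemma 4.** *In time $2^{O(\sqrt\nu)}$, one can construct an integer $\lambda=O(\nu/\log\nu)$ and a min-system with $O(\nu/\log\nu)$ variables and constraints and $2^{O(\sqrt\nu)}$ distinct sums, with the following properties. If $\varphi$ is satisfiable, it has an integer solution. If it has a $2^{-\lambda}$-solution, then $\varphi$ is satisfiable.*

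*Proof.* Let $g=\lfloor(\log\nu)/6\rfloor$, so that $q\le2\sqrt\nu$. Divide the links into $g$ *classes* of size at most $h=\lceil3\nu/g\rceil$. Within each class, give the links distinct indices $i(\ell)\in\{0,\dots,h-1\}$.

The *type* of a clause is the set of the classes of its links. A type has at most six elements, so there are at most $(g+1)^6$ types. Form groups of $g$ clauses of the same type, with at most one smaller group per type. There are at most $\nu/g+(g+1)^6=O(\nu/\log\nu)$ groups.

For a group $G$, a class $K$ in its type, and an option $\tau$ of $G$, put

$$w_{G,K}(\tau)=\sum_{\substack{\ell\in K\\ \text{left clause in }G}}\sigma_\ell\,4^{i(\ell)}+\sum_{\substack{\ell\in K\\ \text{right clause in }G}}(1-\sigma'_\ell)\,4^{i(\ell)}.$$

Then $0\le w_{G,K}(\tau)<M:=4^h$. Below, $\sum_G$ ranges over the groups whose type contains $K$. For a selection $(\tau_G)$, the number $\sum_Gw_{G,K}(\tau_G)$ has the base-4 digit $\sigma_\ell+1-\sigma'_\ell\in\{0,1,2\}$ at index $i(\ell)$. Hence the selection is coherent iff

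$$\sum_Gw_{G,K}(\tau_G)=t_K:=\sum_{\ell\in K}4^{i(\ell)}\qquad\text{for every class }K.\tag{7}$$

To express constants, let $H=\lfloor\log(Mq^2)\rfloor+1=O(\nu/\log\nu)$. Introduce variables $d_0,\dots,d_{H-1}$ with the usual doubling equations $d_i=u+d_0+\dots+d_{i-1}$. For an integer $0\le w<2^H$, let $\langle w\rangle$ be the sum of the $d_i$ given by the binary expansion of $w$.

Each block has variables $s_b,s_b'$ for $b\in[q]$, and each pair $(G,K)$ as above has a variable $z_{G,K}$. In each block we impose

$$s_b=s'_b,\qquad \min_{|T|=j}\ \sum_{a\in T}s_a=\langle Mj(j+1)/2\rangle\qquad(b,j\in[q]).\tag{8}$$

For each pair $(G,K)$, with $j=j(G)$ and the variables of the block of $G$, we impose

$$\min_{|T|=j,\ a\in T}\Bigl(\sum_{b\in T}s_b+\sum_{b\in T\setminus\{a\}}s'_b+\bigl\langle w_{G,K}(\operatorname{opt}_G(T,a))\bigr\rangle\Bigr)=\langle Mj^2\rangle+z_{G,K}.\tag{9}$$

Finally, for each class $K$ we impose

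$$\sum_Gz_{G,K}=\langle t_K\rangle.\tag{10}$$

No variable is repeated within a sum. Each group belongs to at most six pairs $(G,K)$. The number of variables and constraints is thus $O(\nu/g+q+H)=O(\nu/\log\nu)$, and each constraint contains $2^{O(q)}$ sums.

Given any permutation for each block, with resulting selection $(\tau_G)$, define the *ideal values*

$$d_i=2^i,\qquad s_{a_j}=s'_{a_j}=Mj,\qquad z_{G,K}=w_{G,K}(\tau_G).$$

They satisfy the doubling equations and (8). In (9), the first two sums total $Mj^2$ for $(T,a)=(U_j,a_j)$. For any other pair, $T\ne U_j$ or $T\setminus\{a\}\ne U_{j-1}$, and they total at least $Mj^2+M$. Since $0\le w_{G,K}<M$, the minimum is attained at $(U_j,a_j)$, and (9) holds. If the selection is coherent, (10) holds as well.

Conversely, take an $\varepsilon$-solution and put $\theta=2^H\varepsilon$. By induction, $|d_i-2^i|\le2^i\varepsilon$, so each $\langle w\rangle$ is within $\theta$ of $w$. In each block, choose the permutation so that $s_{a_1}\le\dots\le s_{a_q}$, and let $(\tau_G)$ be the resulting selection.

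By (8), the sum $s_{a_1}+\dots+s_{a_j}$ is within $2\theta$ of $Mj(j+1)/2$. Therefore $|s_{a_j}-Mj|\le4\theta$ and $|s'_{a_j}-Mj|\le5\theta$. Every sum on the left of (9), and hence their minimum, is within $(9q+1)\theta$ of its ideal value. It follows that

$$|z_{G,K}-w_{G,K}(\tau_G)|\le(9q+3)\theta\le12q\theta.$$

There are at most $\nu$ groups, so (10) gives

$$\Bigl|\sum_Gw_{G,K}(\tau_G)-t_K\Bigr|\le12q\nu\theta+2\theta\le14q\nu\theta.$$

For $\lambda=H+\lceil\log(15q\nu)\rceil$ and $\varepsilon=2^{-\lambda}$, this is less than 1. Thus (7) holds, and $\varphi$ is satisfiable. ∎

Combining the lemmas gives our main result.

**Proposition 3 (complexity of c-inference).** *On tables, skeptical c-inference is coNP-complete. Unless ETH fails, it cannot be decided within any of the time bounds*

$$\text{(a)}\ \ 2^{o(n+N)},\qquad\text{(b)}\ \ 2^{o(N\log N)}(nN)^{O(1)},\qquad\text{(c)}\ \ 2^{o(n\log n)}(nN)^{O(1)}.$$

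*All hardness statements hold even for consistent knowledge bases with two layers and queries that are system Z inferences.*

*Proof.* Apply Lemma 2 to the system of Lemma 3, with $\lambda=\lceil\log(20\nu q^2)\rceil$, or to the system of Lemma 4, with its $\lambda$. In each case we obtain an instance of the stated restricted form such that

$$A\mathrel{|\!\sim}^c_{\mathcal R}B\iff\varphi\text{ is unsatisfiable}.$$

The sizes are as follows.

| | encoding | $n$ | $N$ | construction time |
|---|---|---|---|---|
| (a) | Lemma 3, $g=1$ | $O(\nu)$ | $O(\nu)$ | $\nu^{O(1)}$ |
| (b) | Lemma 3, $g=\lfloor(\log\nu)/6\rfloor$ | $2^{O(\sqrt\nu)}$ | $O(\nu/\log\nu)$ | $2^{O(\sqrt\nu)}$ |
| (c) | Lemma 4 | $O(\nu/\log\nu)$ | $2^{O(\sqrt\nu)}$ | $2^{O(\sqrt\nu)}$ |

Row (a) proves coNP-hardness, and Proposition 2 gives membership. In each row, an algorithm with the corresponding running time would decide satisfiability of $\varphi$ in time $2^{o(\nu)}$. ∎

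The bound in terms of atoms does not depend on giving the input as a table.

**Corollary 1 (input given by formulas).** *For formulas of total length $L$ over $m$ atoms, system Z can be decided in time $2^m(L+m)^{O(1)}$, system W in time $4^m(L+m)^{O(1)}$, and c-inference in time $2^{O(m2^m)}L^{O(1)}$. Unless ETH fails, c-inference cannot be decided in time $2^{o(m2^m)}L^{O(1)}$.*

*Proof.* For the upper bounds, compute the table and use the algorithms of Sections 3 and 4. For the lower bound, convert the tables of Proposition 3(b) into formulas of polynomial size, and note that $N\log N=m2^m$. ∎

## 6 Conclusions and Future Work

We have quantified both parts of the tractability comparison in [11]. On tables, systems Z and W are both polynomial. Under the Hitting Set Conjecture, however, their exponents in the number of worlds are 1 and 2, and no weakening of system W that still captures c-inference closes this gap. The advantage of system W over c-inference is much larger. Under ETH, c-inference is doubly exponential in the number of atoms, even when system W is known to entail the query. Under the same hypothesis, enumerating witness patterns is optimal, up to a constant factor in the exponent, for each of the parameters $n$, $N$, and $n+N$.

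The hard tables for (b) and (c) are superpolynomially longer in one dimension than in the other. The bound $2^{n+N}$ shows that some imbalance is necessary. We leave open the optimal running time for intermediate shapes such as $n=N^2$, and whether the doubly exponential bound persists for conditionals of bounded length.
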